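\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ho}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\Lo}{\mathcal{L}_0}
\newcommand{\cci}{\mathcal{C}^{\infty}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proofof}[1]{\medskip\noindent\textit{Proof of #1}\par\nopagebreak}{\hfill$\Box$\medskip}

\begin{document}

\title{Finite Time and Exact Time Controllability of Continuous Systems on Compact Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider controllable systems on compact manifolds whose vector field is merely continuous and whose solutions are unique, forward and backward in time. Such a system is shown to be finite time controllable, with one fixed finite sequence of control values. In dimension at least two forward uniqueness is not enough, and Osgood's condition is the exact threshold among concave moduli of continuity.

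For the same systems exact time controllability is then characterized, without any rank condition. The only obstruction is a continuous closed one-form whose integral along every trajectory equals its duration. When this form exists, the reachable sets at large times are described.

It follows that all such systems on a given closed manifold are exact time controllable if and only if the manifold does not fibre over the circle.
\end{abstract}

\section{Introduction}

Let
$$
(\Sigma) \qquad\qquad\qquad \dot{x}=f(x,u)
$$
be a controllable system on a closed manifold $N$. Can the states be joined to one another in uniformly bounded time, and can they all be joined in the same time? For right invariant systems on compact Lie groups these questions go back to Jurdjevic and Sussmann \cite{JS72}. For general $\cci$ systems Jouan \cite{Jouan10} proved that the first answer is always positive. He also proved that the second is positive if the zero-time ideal $\Lo$ has full rank at some point, or if some $f(\cdot,u)$ has a zero. He showed the rank condition to be necessary for Lie-determined systems.

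We answer both questions for all \emph{well-posed} systems. This means that $f$ is continuous and that the solutions are unique in both directions of time (Section \ref{prelim}). The first result (Section \ref{finite}, Theorem \ref{finitetime}) is the following.

\medskip
\textit{If a well-posed system on a closed manifold is controllable, then there are $T>0$ and control values $u_1,\dots,u_k$ such that any state is steered to any other by applying $u_1,\dots,u_k$ in this order, for durations whose sum is at most $T$.}
\medskip

For continuously differentiable systems this can be deduced from the theory of normal accessibility \cite{Sussmann76,Grasse84} and from the theorem of Grasse and Sussmann on piecewise constant inputs \cite{GS90}. These works, like \cite{Jouan10} and the orbit theorem \cite{Sussmann73}, rely on the rank of the differential of a composition of flows. Our flows have no differential. We keep the idea of maximizing a dimension, but measure it by \v Cech cohomology. The proof then applies to families of continuous flows on any finite dimensional compact metric space.

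Section \ref{sharp} shows that the hypotheses are sharp (Theorem \ref{osgood}). In dimension at least two, for each concave modulus of continuity that violates Osgood's condition, there is a controllable system with this modulus and with forward uniqueness which is not finite time controllable.

\medskip
Section \ref{exact} deals with exact time. We call \emph{clock} a continuous closed one-form whose integral along every trajectory is the duration of that trajectory. Theorems \ref{exacttime} and \ref{withclock} give a complete classification.

\medskip
\textit{A controllable well-posed system on a closed manifold is in exactly one of three cases.}

\textit{(i) It has no clock. Then, for all large $t$, every state can be steered to every state at time $t$ exactly.}

\textit{(ii) It has a clock whose periods form a cyclic group. Then, for all large $t$, the sets reachable at time $t$ are exactly the fibres of a continuous map onto a circle.}

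\textit{(iii) It has a clock whose periods form a dense, finitely generated group. Then the sets reachable at time $t$ have empty interior, but converge to $N$ in the Hausdorff distance as $t\to+\infty$.}
\medskip

This is analogous to the division of irreducible Markov chains into aperiodic and periodic ones. For Lie-determined systems the clock is the form with kernel $\Lo$, which is implicit in \cite{SJ72} and \cite{Jouan10}. Outside that class we know of no earlier necessary and sufficient condition for exact time controllability, even for $\cci$ systems.

Section \ref{appli} contains applications. A controllable $\cci$ system on a closed manifold fails to be exact time controllable if and only if some $\cci$ closed one-form $\alpha$ satisfies $\alpha(f(x,u))\equiv1$ (Theorem \ref{smooth}). This contains both conditions of \cite{Jouan10} and covers systems that satisfy neither. Finally, controllability implies exact time controllability for all well-posed systems on $N$ if and only if $N$ does not fibre over the circle (Theorem \ref{fibre}). For analytic systems, a sufficient condition on the fundamental group was known from \cite{SJ72} and \cite{Jouan10}.

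\section{Preliminaries}\label{prelim}

Unless otherwise stated, $(N,\rho)$ is a nonempty compact metric space of finite covering dimension. A \emph{closed manifold} is a compact connected $\cci$ manifold without boundary. The group $\Ho$ of homeomorphisms of $N$, with the topology of uniform convergence, is a separable metrizable topological group.

Let $(\phi^u)_{u\in\U}$ be a nonempty family of flows, that is, of continuous actions of $\R$ on $N$. A \emph{word} is a finite sequence $w=(u_1,\dots,u_k)$ in $\U$. For $s\in\R_+^k$ we put
$$
\Phi_w(s)=\phi^{u_k}_{s_k}\circ\dots\circ\phi^{u_1}_{s_1},\qquad |s|=s_1+\dots+s_k .
$$
The maps $\Phi_w(s)$ form a semigroup $S\subset\Ho$. Since $s_i=0$ is allowed, a concatenation of words can perform the task of any one of them.

A piecewise constant input on $[0,t]$ defines a path $[0,t]\to\Ho$ starting at the identity. A \emph{motion} of duration $t$ is a continuous path $g:[0,t]\to\Ho$ that is a uniform limit of such paths. A \emph{system} $(\Sigma)$ consists of a family of flows and of a set of \emph{admissible} motions, which contains those of the piecewise constant inputs. Its trajectories are the curves $r\mapsto g_r(x)$, with $g$ admissible.

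We write $\A(x,t)$ for the set of endpoints of the trajectories of duration $t$ issued from $x$. The system is
\begin{itemize}
\item \emph{controllable} if $\bigcup_{t\ge0}\A(x,t)=N$ for all $x$;
\item \emph{finite time controllable} if, for some $T>0$, $\bigcup_{t\le T}\A(x,t)=N$ for all $x$;
\item \emph{exact time controllable} if, for some $T>0$, $\A(x,T)=N$ for all $x$.
\end{itemize}
If $(\Sigma)$ is controllable, then
\begin{equation}\label{cover}
N=\bigcup_{g\in S}g(O)\qquad\mbox{for every nonempty open set } O\subset N.
\end{equation}
Indeed, given $y\in N$, the endpoint $h$ of some motion satisfies $h^{-1}(y)\in O$, and so does every $g\in S$ close to $h$.

\medskip
Differential equations enter this framework as follows. Let $N$ be a closed manifold, $\U\subset\R^m$, and let $f(x,u)\in T_xN$ be continuous in $(x,u)$. The admissible inputs are measurable, take their values in a compact subset of $\U$ on each bounded interval, and include the piecewise constant inputs. The equation $\dot x=f(x,u)$ is \emph{well-posed} if, for each admissible input, two absolutely continuous solutions on an interval that agree at one instant agree everywhere.

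\begin{lemma}\label{ode}
A well-posed equation on a closed manifold defines a system in the above sense.
\end{lemma}

\begin{proofof}{Lemma \ref{ode}}
Solutions exist in both directions of time, by Carath\'eodory's theorem and compactness. Let $\omega$ be an admissible input on $[0,t]$ with values in a compact set $C$, and let $g_r(x)$ be the solution issued from $x$. Each $g_r$ is a bijection, by existence and uniqueness.

Choose piecewise constant inputs $\omega_k$ with values in $C$ that converge to $\omega$ almost everywhere, and let $x_k\to x$. The solutions associated with $(x_k,\omega_k)$ are uniformly Lipschitz in time. By dominated convergence, each of their cluster points is a solution associated with $(x,\omega)$. By Ascoli's theorem and uniqueness they converge uniformly to $r\mapsto g_r(x)$.

The same argument with $\omega_k=\omega$ shows that $g_r(x)$ is continuous in $(r,x)$. In particular the constant inputs define flows. As the sequence $x_k$ was arbitrary, the convergence is uniform on $[0,t]\times N$, and $g$ is a motion.
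\end{proofof}

We denote by $H^q(A,B)$ the integral \v Cech cohomology of a compact pair. Besides homotopy invariance and the exact sequence of a triple, we use three classical properties (see \cite{ES52}, Chapters IX and X).
\begin{itemize}
\item \emph{Excision.} For compact $A$ and $F$, the restriction $H^q(A\cup F,F)\to H^q(A,A\cap F)$ is an isomorphism.
\item \emph{Continuity.} The cohomology of the intersection of a chain of compact pairs is the direct limit of their cohomologies.
\item \emph{Dimension.} $H^q(A,B)=0$ if $q>\dim A$.
\end{itemize}

\section{Finite time controllability}\label{finite}

\begin{theorem}\label{finitetime}
Let $(\Sigma)$ be a controllable system on a finite dimensional compact metric space $N$, for instance a controllable well-posed system on a closed manifold. There exist a word $w$ and $T>0$ such that, for all $x,y\in N$,
$$
y=\Phi_w(s)(x)\qquad\mbox{for some $s$ with } |s|\le T .
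$$
In particular $(\Sigma)$ is finite time controllable by piecewise constant inputs.
\end{theorem}

The main step is a lemma that does not involve controllability. It will be needed again for exact time, so we state it in the space-time $M=N\times\R$.

Let $\pi:M\to N$ be the projection, and give $M$ the distance $\rho((x,t),(x',t'))=\rho(x,x')+|t-t'|$. The group $\G=\Ho\times\R$ acts on $M$ by $(g,\tau)(x,t)=(g(x),t+\tau)$. Its topology is defined by the left invariant distance
$$
D(h,h')=\sup_{m\in M}\rho(h'^{-1}h\,m,\,m).
$$
The lifted flows are $\psi^u_t=(\phi^u_t,t)$. Those with $t\ge0$ generate a semigroup $\widehat S\subset\G$.

Let $\Pa$ be the set of continuous paths $\gamma:[0,1]\to\G$ issued from the identity for which there is a subdivision $0=r_0<\dots<r_k=1$ such that
$$
\gamma(r)=\psi^{u_i}_{a_i(r-r_{i-1})}\,\gamma(r_{i-1}),\qquad r\in[r_{i-1},r_i],
$$
with $u_i\in\U$ and $a_i\ge0$. These paths take their values in $\widehat S$. The space of continuous paths in $\G$ is separable for the distance $D(\gamma,\gamma')=\max_r D(\gamma(r),\gamma'(r))$, hence so is $\Pa$. A motion $g$ of duration $t$ gives the element $r\mapsto(g_{rt},rt)$ of the closure $\overline{\Pa}$.

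Finally, a \emph{cell} issued from $p\in N$ is a compact subset of $M$ of the form
$$
K=\{(\Phi_v(s)(p),|s|);\ s\in[0,c]^k\},
$$
where $v$ is a word of length $k$ and $c>0$.

\begin{lemma}\label{main}
For every $p\in N$ there exist a cell $K$ issued from $p$, a compact set $Z\subset K$, a point $z\in Z$ and $\delta>0$ with the following property. If $\gamma,\gamma'\in\overline{\Pa}$ and $y\in Z$ satisfy $D(\gamma,\gamma')<\delta$ and $\rho(y,z)<\delta$, then
$$
\gamma'(1)^{-1}\gamma(1)\,y\in Z.
$$
\end{lemma}

The set $Z$ plays the part of a small piece of an orbit. Let us call \emph{$d$-membrane} a compact pair $(Z,B)$, with $Z\ne B$, such that $H^d(Z,Z')\to H^d(Z,B)$ is nonzero for every closed $Z'$ with $B\subset Z'\subsetneq Z$. The next lemma says that a membrane of top dimension cannot be pushed off itself. Arguments of this type are classical in the topology of homogeneous spaces (see \cite{BB65}).

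\begin{lemma}\label{membrane}
Let $Y$ be a compact metric space in which $H^{d+1}$ vanishes for all compact pairs. Let $(Z,B)$ be a $d$-membrane in $Y$, and $h:[0,1]\times Z\to Y$ a homotopy such that $h_0$ is the inclusion. Then
$$
Z\subset h_1(Z)\cup h([0,1]\times B).
$$
\end{lemma}

\begin{proofof}{Lemma \ref{membrane}}
Let $F$ be the right-hand side. It is compact and contains $B$. The inclusion $j:(Z,B)\to(Y,F)$ is homotopic, as a map of pairs, to a map with values in $F$. Hence $j^*=0$. On the other hand $j^*$ is the composition
$$
H^d(Y,F)\longrightarrow H^d(Z\cup F,F)\longrightarrow H^d(Z,Z\cap F)\longrightarrow H^d(Z,B).
$$
The first arrow is onto, because $H^{d+1}(Y,Z\cup F)=0$. The second is an isomorphism. The third would be nonzero if $Z\cap F\ne Z$. Therefore $Z\subset F$.
\end{proofof}

\begin{proofof}{Lemma \ref{main}}
\textit{Step 1: choice of $Z$.} Let $d$ be the largest integer such that $H^d(A,B)\ne0$ for some compact pair $(A,B)$ contained in a cell issued from $p$. It exists, because a point has nonzero $H^0$ and $\dim M\le\dim N+1$. Fix such a pair, a cell $K$ containing it, and a nonzero class $a\in H^d(A,B)$.

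By continuity and Zorn's lemma, there is a minimal closed set $Z$, with $B\subset Z\subset A$, such that the restriction of $a$ to $(Z,B)$ is nonzero. Clearly $Z\neq B$. If $Z'$ is closed and $B\subset Z'\subsetneq Z$, this restriction vanishes on $(Z',B)$, so it comes from $H^d(Z,Z')$. Thus $(Z,B)$ is a $d$-membrane. Choose $z\in Z\setminus B$ and $\delta>0$ such that the open ball of centre $z$ and radius $2\delta$ does not meet $B$.

\smallskip
\textit{Step 2: invariance of the translates of $Z$.} For $g\in\widehat S$, $u\in\U$ and $\epsilon\ge0$ put
$$
Y=\bigcup_{0\le t\le\epsilon}\psi^u_tgZ,\qquad B^u_\epsilon=\bigcup_{0\le t\le\epsilon}\psi^u_tgB .
$$
The compact set $Y$ lies in a cell issued from $p$, so $H^{d+1}$ vanishes for all its compact pairs. Apply Lemma \ref{membrane} to the membrane $(gZ,gB)$ with the homotopy $\psi^u_{r\epsilon}$, $r\in[0,1]$. Apply it also to the membrane $(\psi^u_\epsilon gZ,\psi^u_\epsilon gB)$ with the homotopy $\psi^u_{-r\epsilon}$. We obtain
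\begin{equation}\label{invariance}
gZ\subset\psi^u_\epsilon gZ\cup B^u_\epsilon
\qquad\mbox{and}\qquad
\psi^u_\epsilon gZ\subset gZ\cup B^u_\epsilon .
\end{equation}

\textit{Step 3: comparison of two paths.} Since $Z$ is closed and the inequality $D(\gamma,\gamma')<\delta$ is strict, we may assume that $\gamma,\gamma'\in\Pa$. The curve $c(r)=\gamma'(r)^{-1}\gamma(r)y$ starts at $y\in Z$. It stays at distance less than $2\delta$ from $z$, so it avoids $B$.

Let $r_*$ be the largest $r$ such that $c([0,r])\subset Z$, and suppose that $r_*<1$. Put $g=\gamma'(r_*)$ and $m=\gamma(r_*)y$, so that $m\in gZ\setminus gB$. There are $u,v\in\U$ and $b,b'\ge0$ such that, for small $\eta\geq0$,
$$
m_\eta:=\gamma(r_*+\eta)y=\psi^u_{b\eta}m,\qquad \gamma'(r_*+\eta)=\psi^v_{b'\eta}g .
$$
As $\eta\to0$, the point $m_\eta$ tends to $m$, while the sets $B^u_{b\eta}$ and $B^v_{b'\eta}$ shrink to the compact set $gB$. Hence $m_\eta$ belongs to neither of them for small $\eta$.

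The second inclusion of (\ref{invariance}), applied to $u$, now gives $m_\eta\in gZ$. The first, applied to $v$, then gives $m_\eta\in\psi^v_{b'\eta}gZ$. This means that $c(r_*+\eta)\in Z$ for all small $\eta$, a contradiction. Therefore $c(1)\in Z$.
\end{proofof}

\begin{proofof}{Theorem \ref{finitetime}}
Fix $p\in N$, take $K,Z,z,\delta$ from Lemma \ref{main}, and let $(\gamma_j)$ be a dense sequence in $\Pa$. Write $g_j$ for the $\Ho$-component of $\gamma_j(1)$.

Let $x\in N$. By controllability there is $\gamma\in\overline{\Pa}$ with $\pi(\gamma(1)z)=x$. If $D(\gamma,\gamma_j)<\delta$, then $\gamma(1)z\in\gamma_j(1)K$ by Lemma \ref{main}. Consequently
$$
N=\bigcup_j g_j(\pi(K)).
$$
By Baire's theorem one of these compact sets has an interior point. Hence the interior $O$ of $\pi(K)$ is not empty.

We finish by the compactness argument of \cite{Jouan10}. By (\ref{cover}), finitely many sets $g(O)$, with $g\in S$, cover $N$. Write the words of these finitely many $g$ after the word of $K$. This gives a word $w^+$ that steers $p$ to every point in bounded time.

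Since $p$ is arbitrary, the system is controllable by piecewise constant inputs. So is the system defined by the reversed flows $\phi^u_{-t}$. Applying the above to it, we get a word $w^-$ with which $(\Sigma)$ steers every point to $p$ in bounded time. The word $w$ is $w^-$ followed by $w^+$.
\end{proofof}

\noindent\textbf{Remark.} If a well-posed system has a $\sigma$-compact control set and only piecewise constant inputs, its reachable sets are $\sigma$-compact, and Baire's theorem applies directly. Lemma \ref{main} is what allows measurable inputs and arbitrary control sets. We use it in all cases in Section \ref{exact}.

\section{The role of uniqueness and of dimension}\label{sharp}

Let $\mu:\R_+\to\R_+$ be continuous, concave and nondecreasing, with $\mu(0)=0$ and $\mu(r)>0$ for $r>0$. Embed the closed manifold $N$ in a Euclidean space. We say that $f$ is \emph{$\mu$-continuous} if it is continuous and if, for every compact $C\subset\U$, there is a constant $c$ such that
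$$
|f(x,u)-f(y,u)|\le c\,\mu(|x-y|),\qquad x,y\in N,\ u\in C .
$$
When uniqueness fails, reachability is understood with respect to all absolutely continuous solutions.

\begin{theorem}\label{osgood}
Let $N$ be a closed manifold of dimension $n\ge2$.

(i) If $\int_0^1dr/\mu(r)=+\infty$, every controllable $\mu$-continuous system on $N$ is finite time controllable.

(ii) If $\int_0^1dr/\mu(r)<+\infty$, there is a $\mu$-continuous system on $N$, with a finite control set and with forward uniqueness for all measurable inputs, which is controllable by piecewise constant inputs but is not finite time controllable, even by measurable inputs.
\end{theorem}

\begin{proofof}{Theorem \ref{osgood}}
In case (i) the system is well-posed by Osgood's criterion, and Theorem \ref{finitetime} applies.

For (ii), take a chart containing $[-3,3]^n$, with coordinates $(\xi,y_1,\dots,y_{n-1})$, and let $R=[-2,2]^n$. Choose a smooth function $\chi:N\to[0,1]$, supported in $]-3,3[^n$, with $\chi^{-1}(1)=R$. Let $Y_1,\dots,Y_l$ be smooth vector fields that span every tangent space. With $y_1^+=\max(y_1,0)$, put
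$$
F_\pm=(\xi\pm1)\,\partial_\xi-\sum_{j}y_j\,\partial_{y_j}-\mu(y_1^+)\,\partial_{y_1}.
$$
The system consists of the fields $\chi F_+$, $\chi F_-$ and $\pm(1-\chi)Y_i$. They are $\mu$-continuous, by concavity of $\mu$.

\smallskip
\textit{Forward uniqueness.} The only nonsmooth term is $G=-\chi\,\mu(y_1^+)\partial_{y_1}$. Since $\mu$ is nondecreasing, for two points $q,\tilde q$ of $[-3,3]^n$ we have
$$
\langle G(q)-G(\tilde q),q-\tilde q\rangle\le-(\chi(q)-\chi(\tilde q))\,\mu(\tilde y_1^+)\,(y_1-\tilde y_1)\le c\,|q-\tilde q|^2 .
$$
Gronwall's inequality gives forward uniqueness for every measurable input.

\smallskip
\textit{Controllability.} The open set $N\setminus R$ is connected, and the smooth fields $\pm(1-\chi)Y_i$ span its tangent spaces. They therefore join any two of its points. Every point of $R$ is driven out of $R$ by $\chi F_+$ if $\xi\ge0$, and by $\chi F_-$ if $\xi<0$.

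Now follow $\chi F_+$ backward from a point of $R$. If $y\ne0$, then $|y|$ grows at least exponentially until the curve leaves $R$. If $y=0$, the convergence of the integral provides a solution of $\dot y_1=y_1+\mu(y_1^+)$ that becomes positive at once, and we are in the previous case. Thus every point of $R$ is reachable from $N\setminus R$.

\smallskip
\textit{Unbounded time.} Let $q_\epsilon$ be the point where $y_1=-\epsilon$ and the other coordinates vanish, with $0<\epsilon<1$. Follow backward, for a time $t$, any trajectory that ends at $q_\epsilon$. As long as it stays in $R$, its velocity is $0$, $-F_+$ or $-F_-$. Hence
$$
|\xi|\le1,\qquad -\epsilon e^t\le y_1<0,\qquad y_j=0\quad(j\ge2).
$$
Steering a point of $N\setminus R$ to $q_\epsilon$ therefore takes a time at least $\log(2/\epsilon)$.
\end{proofof}

\noindent\textbf{Remark.} Finite dimension cannot be dropped from Theorem \ref{finitetime} either. Let $N=\R^{\N}/\Z^{\N}$, a compact metrizable group. The real span of $\Z^{\N}$ is a proper subspace of $\R^{\N}$, because the coordinates of any of its elements lie in a finitely generated subgroup of $\R$. Choose a nonzero linear form $\ell$ that vanishes on this span. Consider the flows $\phi^v_t(x)=x+tv$, where $|\ell(v)|\le1$, with piecewise constant inputs. This system is controllable. But $\ell$ induces an unbounded function on $N$ that varies by at most $t$ in time $t$, so it is not finite time controllable.

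\section{Exact time controllability}\label{exact}

In this section $(\Sigma)$ is controllable. By Theorem \ref{finitetime}, $N$ is a continuous image of a cube. It is therefore connected and locally path connected.

A \emph{continuous closed one-form} $\alpha$ (see \cite{Farber04}) is given by a finite open cover $(V_i)$ of $N$ and by continuous functions $\tau_i:V_i\to\R$ whose differences $\tau_i-\tau_j$ are locally constant on $V_i\cap V_j$. To integrate $\alpha$ along a continuous path, one cuts the path into arcs, each lying in some $V_i$, and adds the increments of the corresponding $\tau_i$. The integral is continuous with respect to uniform convergence of paths. Two forms with the same integrals are identified.

The integrals along loops form the \emph{group of periods} $\Gamma\subset\R$. This group is finitely generated. Indeed, choose compact sets $C_i\subset V_i$ whose interiors cover $N$. Every period is an integer combination of the finitely many values taken by the $\tau_i-\tau_j$ on the sets $C_i\cap C_j$.

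We call $\alpha$ a \emph{clock} of $(\Sigma)$ if its integral along every trajectory of a constant input equals the duration of the trajectory. By additivity and continuity the same then holds for all trajectories. A \emph{return time} of $x$ is a number $t$ such that $x\in\A(x,t)$.

\begin{theorem}\label{exacttime}
Let $(\Sigma)$ be a controllable system on a finite dimensional compact metric space $N$, for instance a controllable well-posed system on a closed manifold. The following are equivalent.

(a) $(\Sigma)$ is exact time controllable.

(b) There exist a word $w'$ and $t_0>0$ such that, for all $t\ge t_0$ and all $x,y\in N$, one has $y=\Phi_{w'}(s)(x)$ for some $s$ with $|s|=t$.

(c) Some set $\A(x,t)$ has nonempty interior.

(d) Some point has uncountably many return times.

(e) $(\Sigma)$ has no clock.
\end{theorem}

The implication from (e) to (b) is the substantial one. The others come from the following lemma.

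\begin{lemma}\label{phase}
Let $\alpha$ be a clock of a controllable system, with group of periods $\Gamma$. Then $\alpha$ is the only clock, and $\Gamma\ne\{0\}$. Define $\theta(x)\in\R/\Gamma$ as the class of the integral of $\alpha$ along any path from a fixed base point to $x$. Then the fibres of $\theta$ have empty interior, and
\begin{equation}\label{advance}
\A(x,t)\subset\theta^{-1}(\theta(x)+t)\qquad\mbox{for all } x\in N,\ t\ge0 .
\end{equation}
\end{lemma}

\begin{proofof}{Lemma \ref{phase}}
Inclusion (\ref{advance}) follows from the definition of a clock. It gives $\theta(\phi^u_t(y))=\theta(y)+t$ for all $t\in\R$. As $\Gamma$ is countable, no fibre contains a neighbourhood of $y$. By controllability there is a closed trajectory of positive duration, so $\Gamma\ne\{0\}$.

Let $\alpha'$ be another clock, with group of periods $\Gamma'$, and let $c$ be a path. Close up $c|_{[0,r]}$ by a trajectory, along which $\alpha$ and $\alpha'$ have the same integral. This shows that the integral of $\alpha-\alpha'$ along $c|_{[0,r]}$ belongs to the countable set $\Gamma+\Gamma'$. It is continuous in $r$ and vanishes at $r=0$, so it vanishes identically.
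\end{proofof}

\begin{proofof}{Theorem \ref{exacttime}}
Clearly (b) implies (a), (c) and (d). By Lemma \ref{phase}, if there is a clock, then all the sets $\A(x,t)$ have empty interior and all return times lie in $\Gamma$. So each of (a), (c), (d) implies (e). It remains to prove that either (b) holds or there is a clock.

Take $w$ and $T$ from Theorem \ref{finitetime}. Fix $p\in N$ and take $K,Z,\delta$ and $z=(x_0,t_*)$ from Lemma \ref{main}. For $\gamma\in\Pa$ write $\gamma(1)=(g_\gamma,t_\gamma)$. Consider the property
\begin{quote}
(R) there is $\eta>0$ such that $t_\gamma=t_{\gamma'}$ whenever $\gamma,\gamma'\in\Pa$ satisfy $D(\gamma,\gamma')<\eta$ and $g_\gamma(x_0)=g_{\gamma'}(x_0)$.
\end{quote}

\textit{First case: (R) fails.} Let $0<\eta<\delta$. There are $\gamma,\gamma'\in\Pa$ with $D(\gamma,\gamma')<\eta$, $g_\gamma(x_0)=g_{\gamma'}(x_0)$ and $\tau:=t_\gamma-t_{\gamma'}>0$. Then $\tau<\eta$, and $h=\gamma'(1)^{-1}\gamma(1)$ satisfies
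$$
h(x_0,t)=(x_0,t+\tau)\qquad\mbox{for all } t\in\R .
$$
Applying Lemma \ref{main} repeatedly, we find that $(x_0,t_*+j\tau)\in Z$ for all integers $j\ge0$ with $j\tau<\delta$. Since $\eta$ is arbitrarily small and $Z$ is closed,
$$
\{x_0\}\times[t_*,t_*+\delta]\subset Z\subset K .
$$
So the word $v$ of the cell $K$ steers $p$ to $x_0$ at every time of an interval of length $\delta$. Follow it by a fixed return to $p$ that uses $w$. The word $vw$ then steers $p$ to itself at every time of some interval $[b,b+\delta]$.

Choose an integer $q$ with $q\delta\ge2T$, and put $t_0=qb+2T$. The word $(vw)^q$ steers $p$ to itself at every time of $[qb,t_0]$. Given $x$ and $y$, the word $w$ steers $x$ to $p$ at a time $t_1\le T$, and $p$ to $y$ at a time $t_2\le T$. Insert between these a loop at $p$ of duration $t_0-t_1-t_2\in[qb,t_0]$. The total time is exactly $t_0$. For $t>t_0$, first apply a fixed control value $u$ during the time $t-t_0$. Thus (b) holds with $w'=u\,w\,(vw)^q\,w$.

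\smallskip
\textit{Second case: (R) holds.} Let $L$ be the set of return times of $x_0$ for piecewise constant inputs. It is an additive semigroup containing $0$. The separable space $\Pa$ is a countable union of sets of diameter less than $\eta$, and by (R) each of them contributes at most one element to $L$. Hence $\Lambda=L-L$ is a countable subgroup of $\R$.

For $x\in N$, let $\vartheta(x)\in\R/\Lambda$ be the class of $|s|$, where $\Phi_v(s)(x_0)=x$ for some word $v$. This class does not depend on $(v,s)$, as one sees by appending a fixed return from $x$ to $x_0$. Moreover, for all $x$, $v$ and $s$,
\begin{equation}\label{equiv}
\vartheta(\Phi_v(s)(x))=\vartheta(x)+|s| .
\end{equation}

We show that $\vartheta$ has continuous real lifts near every point. Let $k$ be the length of $w$. The map $E(s)=\Phi_w(s)(x_0)$ sends $[0,T]^k$ onto $N$. Let $\gamma_s\in\Pa$ be the path that follows the $i$-th flow of $w$ at speed $ks_i$ on $[(i-1)/k,i/k]$. Then $\gamma_s(1)=(\Phi_w(s),|s|)$, and $s\mapsto\gamma_s$ is uniformly continuous on $[0,T]^k$.

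Cut this cube into finitely many closed cubes, so small that $D(\gamma_s,\gamma_{s'})<\eta$ when $s,s'$ lie in the same one. For one of them, say $Q$, the compact set $E(Q)$ has a nonempty interior $O$. By (R), if $s,s'\in Q$ and $E(s)=E(s')$, then $|s|=|s'|$. Since $E:Q\to E(Q)$ is a quotient map, there is a continuous function $\tau$ on $E(Q)$ such that $\tau(E(s))=|s|$ for $s\in Q$. It is a lift of $\vartheta$ on $O$.

By (\ref{equiv}), if $g=\Phi_v(s)$ then $\tau\circ g^{-1}+|s|$ is a continuous lift of $\vartheta$ on $g(O)$. By (\ref{cover}), we get continuous lifts $\tau_i$ on the sets $V_i$ of a finite open cover.

The differences $\tau_i-\tau_j$ are continuous with values in the countable set $\Lambda$. They are locally constant, because $N$ is locally connected. So the $\tau_i$ define a continuous closed one-form, whose periods lie in $\Lambda$. Finally, on an interval where $\phi^u_t(x)\in V_i$, the continuous function $\tau_i(\phi^u_t(x))-t$ takes its values in one coset of $\Lambda$, by (\ref{equiv}). It is therefore constant, and the form is a clock.
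\end{proofof}

When there is a clock, inclusion (\ref{advance}) accounts for the whole behaviour at large times.

\begin{theorem}\label{withclock}
Let $(\Sigma)$ be a controllable system on a finite dimensional compact metric space. Suppose that it has a clock, and let $\Gamma$ and $\theta$ be as in Lemma \ref{phase}. Then one of the following holds.

(i) $\Gamma=P\Z$ with $P>0$. The map $\theta:N\to\R/P\Z$ is continuous and onto, and there is $t_0$ such that $\A(x,t)=\theta^{-1}(\theta(x)+t)$ for all $x\in N$ and $t\ge t_0$.

(ii) $\Gamma$ is dense and finitely generated. The sets $\A(x,t)$ have empty interior, and converge to $N$ in the Hausdorff distance as $t\to+\infty$, uniformly in $x$.
\end{theorem}

\begin{proofof}{Theorem \ref{withclock}}
Since (b) fails, we are in the second case of the preceding proof. By uniqueness, the clock is the one built there, so $\Gamma\subset L-L$. Also $L\subset\Gamma$. Hence $\Gamma=L-L$.

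Let $e\in\Gamma$ with $e>0$, and choose $a$ such that $a$ and $a+e$ belong to $L$. Then $L$ contains $ka+je$ for all integers $0\le j\le k$. It follows that $L$ meets $]c-e,c]$ for every sufficiently large $c$.

Given $x$ and $y$, steer $x$ to $x_0$ and $x_0$ to $y$, each in time at most $T$, and insert a loop at $x_0$. We obtain $t_e$, independent of $x$ and $y$, with the following property: for every $t\ge t_e$, a piecewise constant input steers $x$ to $y$ at some time $t'\in\,]t-e,t]$.

If $\Gamma=P\Z$, take $e=P$. If $\theta(y)=\theta(x)+t$, then $t-t'\in P\Z$ by (\ref{advance}), so $t'=t$. This proves the equality in (i). The map $\theta$ is continuous because locally it equals some $\tau_i$ up to a constant. It is onto because $\theta(\phi^u_t(x))=\theta(x)+t$.

Otherwise $\Gamma$ is dense. Fix $u\in\U$ and $\epsilon>0$. Take $e$ so small that $\phi^u_r$ moves every point by less than $\epsilon$ for $0\le r\le e$. Then $\phi^u_{t-t'}(y)$ belongs to $\A(x,t)$ and lies within $\epsilon$ of $y$. The interiors are empty by Lemma \ref{phase}.
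\end{proofof}

\noindent\textbf{Remark.} Both cases occur. On $\R^2/\Z^2$ the system $\dot x_1=1-\lambda u$, $\dot x_2=u$, with $u\in\R$, is controllable. Its clock is $dx_1+\lambda\,dx_2$, and $\Gamma=\Z+\lambda\Z$.

\section{Applications}\label{appli}

\subsection{Smooth systems}

\begin{theorem}\label{smooth}
Let $(\Sigma)$ be a controllable well-posed system on a closed manifold, with all the vector fields $f(\cdot,u)$ of class $\cci$. It fails to be exact time controllable if and only if there is a $\cci$ closed one-form $\alpha$ such that $\alpha(f(x,u))=1$ for all $x\in N$ and $u\in\U$.
\end{theorem}

\begin{proofof}{Theorem \ref{smooth}}
Such a form is a clock. By Theorem \ref{exacttime}, it is enough to prove conversely that the functions $\tau_i$ of a clock are smooth.

Take $w$ from Theorem \ref{finitetime} and fix $p\in N$. The map $E(s)=\Phi_w(s)(p)$ is defined and smooth on all of $\R^k$, and it is onto. By Sard's theorem it is a submersion at some $s^0$. Let $y=E(s^0)\in V_i$. Near $s^0$, the continuous function $\tau_i(E(s))-\sum_j s_j$ takes its values in one coset of $\Gamma$, so it is constant. Composing with a smooth local section of $E$, we see that $\tau_i$ is smooth near $y$.

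Any point of $N$ is $g(y)$ for some $g\in S$, and $g$ is a diffeomorphism. If $g(y)\in V_j$, then $\tau_j\circ g-\tau_i$ is constant near $y$, for the same reason. So every $\tau_j$ is smooth. The differentials $d\tau_j$ fit together into the required form.
\end{proofof}

Recall that $\Lo$ is the ideal generated by the differences $f(\cdot,u)-f(\cdot,v)$ in the Lie algebra generated by the $f(\cdot,u)$. If $\alpha$ is closed and $\alpha(X)$, $\alpha(Y)$ are constant, then $\alpha([X,Y])=0$. So a form as in Theorem \ref{smooth} annihilates $\Lo$. It also prevents the $f(\cdot,u)$ from vanishing. We thus recover both sufficient conditions of \cite{Jouan10}.

For a system that satisfies neither, take on $\R^2/\Z^2$
$$
\dot x_1=1+u_1a(x_1),\qquad \dot x_2=u_2b(x_1),\qquad u\in[-1,1]^2,
$$
where $a,b:\R/\Z\to[0,1/2]$ are smooth, not identically zero, and have disjoint supports. The system is controllable, since $x_2$ can be adjusted at each turn of $x_1$. Its vector fields have no zero. The rank of $\Lo$ is at most one: its elements are multiples of $\partial_{x_1}$ off the support of $b$, and of $\partial_{x_2}$ off the support of $a$. However, the constant inputs $(u_1,0)$ give an interval of return times. The system is therefore exact time controllable.

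\subsection{Manifolds that do not fibre over the circle}

\begin{theorem}\label{fibre}
For a closed manifold $N$ of positive dimension, the following are equivalent.

(a) $N$ is not the total space of a smooth fibration over the circle.

(b) Every controllable well-posed system on $N$ is exact time controllable.

(c) Every controllable $\cci$ system on $N$ is exact time controllable.
\end{theorem}

We use Tischler's theorem \cite{Tischler70}: a closed manifold that carries a nowhere vanishing smooth closed one-form fibres smoothly over the circle. The averaging argument below is a standard one in the theory of cross-sections to flows (compare \cite{Schwartzman57}).

\begin{proofof}{Theorem \ref{fibre}}
Suppose that (b) fails. By Theorem \ref{exacttime}, some well-posed system has a clock $(V_i,\tau_i)$. Let $(\lambda_j)$ be a smooth partition of unity subordinate to $(V_j)$, and let $b=\sum_j\lambda_j\tau_j$, a continuous function on $N$. The functions
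$$
\tau_i-b=\sum_j\lambda_j(\tau_i-\tau_j)
$$
are smooth, and their differentials define a smooth closed one-form $\beta$.

Fix $u\in\U$ and $t=2\max|b|+1$. The integral of $\beta$ along any trajectory of $f(\cdot,u)$ of duration $t$ is at least $1$. Let $X$ be a smooth vector field uniformly close to $f(\cdot,u)$, with flow $\zeta_r$. By Ascoli's theorem and uniqueness, as in Lemma \ref{ode}, $\zeta_r$ is uniformly close to $\phi^u_r$ for $0\le r\le t$. So, if $X$ is close enough, the integral of $\beta$ along any trajectory of $X$ of duration $t$ is positive. This says that the smooth closed form
$$
\overline\beta=\int_0^t\zeta_r^*\beta\,dr
$$
satisfies $\overline\beta(X)>0$ everywhere. By Tischler's theorem (a) fails. Thus (a) implies (b), and clearly (b) implies (c).

Suppose finally that $\theta:N\to\R/P\Z$ is a smooth fibration. After lifting $\theta$ to a finite cover of the circle, we may assume that its fibres are connected. Choose a smooth field $X$ with $d\theta(X)=1$, with flow $\zeta_r$, and smooth fields $Y_1,\dots,Y_m$ that span $\ker d\theta$ at every point. Consider
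$$
\dot x=X(x)+\sum_iu_iY_i(x),\qquad u\in\R^m .
$$
Given $x$ and $y$, choose $t>0$ with $\theta(y)=\theta(x)+t$. Let $e:[0,t]\to N$ be a smooth path from $x$ to $\zeta_{-t}(y)$ inside the fibre of $x$. The curve $c(r)=\zeta_r(e(r))$ joins $x$ to $y$ and satisfies $d\theta(\dot c)=1$. It is therefore a trajectory, for a continuous input. The system is controllable and $d\theta$ is a clock, so (c) fails.
\end{proofof}

A closed manifold that fibres over the circle has a positive first Betti number and zero Euler characteristic. Hence controllability and exact time controllability are equivalent for well-posed systems on all spheres of dimension at least two, on all compact connected semisimple Lie groups, and on all closed manifolds with nonzero Euler characteristic. On odd-dimensional spheres, \cite{Jouan10} obtained this for analytic systems.

\subsection{Products of systems}

Let $(\Sigma_1),\dots,(\Sigma_q)$ be controllable well-posed systems on closed manifolds, run simultaneously with independent inputs. \textit{Their product is controllable if and only if at most one of them has a clock.}

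Indeed, suppose that only $(\Sigma_1)$ may have a clock. It can join two given states at arbitrarily large times, by first following a flow for a long time. By Theorem \ref{exacttime}, the other factors can reach their targets at that same time. Conversely, if $(\Sigma_1)$ and $(\Sigma_2)$ both have clocks, then $\theta_1(x_1)-\theta_2(x_2)$, taken modulo the countable group $\Gamma_1+\Gamma_2$, is a nonconstant first integral of the product.

In particular, such a system is exact time controllable if and only if two independent copies of it form a controllable system.

\end{document}
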